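# Two sharp thresholds for inexact block factorization preconditioners with noncommuting triangular factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Huang studied eight block factorization preconditioners for indefinite three-by-three block matrices. In each of them, a multiplier in a triangular factor is either zero or the inverse of an approximate diagonal block. We determine how far their theory extends when the multipliers are arbitrary symmetric matrices between these two values. Let $\mu\le2$ and $\nu$ bound the eigenvalues of the preconditioned leading block and of the preconditioned first Schur complement. All preconditioned matrices of the enlarged class are positive stable if and only if $\nu\le\nu_1=4/(2+\mu)$. For spectrally equivalent diagonal blocks, GMRES in the energy norm has a size-independent convergence bound, whatever the equivalence constants, if and only if $\nu\le\nu_2$. Here $\nu_2=\nu_1^2$ for $\mu\ge2/3$, and $\nu_2=2/(\mu(2-\mu))$ otherwise. Above $\nu_2$, GMRES can stagnate for a number of steps proportional to the order of the system. For $\mu=1$ the thresholds are $4/3$ and $16/9$, whereas the theorem for the eight preconditioners allows every $\nu<2$.

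**Key words.** double saddle point system, block preconditioner, positive stability, GMRES, stagnation

**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction

This paper concerns the preconditioned iterative solution of

$$
K\mathbf u=\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&D\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ has rank $m$, and $D\in\mathbb R^{l\times l}$ is symmetric positive semidefinite. If $D$ is singular, $C\in\mathbb R^{l\times m}$ is required to have rank $l$. The Schur complements $S=BA^{-1}B^T$ and $M_S=D+CS^{-1}C^T$ are then SPD. Such systems occur in constrained optimization, optimal control and mixed finite element methods.

Given SPD approximations $M_A,\widehat S,\widehat M_S$ of $A,S,M_S$, Song and Huang [16] consider

$$
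M=\begin{pmatrix}I&0&0\\BY_A&I&0\\0&-CW_S&I\end{pmatrix}
\begin{pmatrix}M_A&0&0\\0&-\widehat S&0\\0&0&\widehat M_S\end{pmatrix}
\begin{pmatrix}I&Z_AB^T&0\\0&I&-W_SC^T\\0&0&I\end{pmatrix} \tag{1.2}
$$

with multipliers $Y_A,Z_A\in\{0,M_A^{-1}\}$ and $W_S\in\{0,\widehat S^{-1}\}$. Write $\bar\mu=\lambda_{\max}(M_A^{-1}A)$ and $\bar\nu=\lambda_{\max}(\widehat S^{-1}S)$. For all eight choices and every $\widehat M_S$, they enclose the spectrum of $M^{-1}K$ in a rectangle in the closed right half-plane, provided that

$$
\bar\mu\le2,\qquad \bar\nu\le2,\qquad \bar\mu\bar\nu<2. \tag{1.3}
$$

The eight choices are the vertices of the matrix cube

$$
0\preceq Y_A\preceq M_A^{-1},\qquad 0\preceq Z_A\preceq M_A^{-1},\qquad 0\preceq W_S\preceq\widehat S^{-1}. \tag{1.4}
$$

Other points of the cube arise when a triangular factor uses only part of an inner solver. Examples are a partial sum of an additive Schwarz method and the symmetrized smoother of a symmetric multigrid cycle. Since a coupling may be either kept or dropped, one may expect that it can also be kept in part. We show that this is false under (1.3), and we find the conditions that replace (1.3).

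For two-by-two block systems, Notay [14] gave a unified eigenvalue analysis of the diagonal, triangular and factorized preconditioners. Chen and Wu [7] proved field-of-values bounds for the factorized one when $\bar\mu<2$. Chen and Greif [6] obtained GMRES bounds in cases where the field of values contains the origin. Different approximations within one factorization are common in SIMPLE-type methods [9]; see also [2].

For three-by-three block systems, eigenvalue bounds are available for block diagonal preconditioners [5], block triangular ones [3, 12], an SPD factorized one [4], and a block LU preconditioner with two scalar weights [1]. In these preconditioners the multipliers are scalar multiples of the inverse diagonal blocks. The analysis in [16] rests on this property, because it diagonalizes $Y_AA$, $Z_AA$ and $M_A^{-1}A$ simultaneously. We know of no earlier sharp condition without it.

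Let $\mathcal C(\mu,\nu)$ be the class of all pairs $(K,M)$, of all sizes, that satisfy (1.4), $\bar\mu\le\mu$ and $\bar\nu\le\nu$. For $0<\mu\le2$ put

$$
\nu_1(\mu)=\frac4{2+\mu},\qquad \nu_2(\mu)=\frac2{\gamma(\mu)},\qquad
\gamma(\mu)=\begin{cases}\mu(2-\mu),&0<\mu\le2/3,\\ (2+\mu)^2/8,&2/3\le\mu\le2.\end{cases} \tag{1.5}
$$

We prove that there are three regimes.

- If $\nu\le\nu_1$, every $M^{-1}K$ in the class is positive stable, that is, its eigenvalues have positive real parts.
- If $\nu_1<\nu\le\nu_2$, eigenvalues can enter the left half-plane. Nevertheless, for all $\nu\le\nu_2$ and spectrally equivalent diagonal blocks, GMRES converges in the energy norm at a size-independent rate.
- If $\nu>\nu_2$, there are systems of order $8(k+1)$ on which GMRES makes no progress for $k$ steps. Their spectral equivalence constants depend on $\mu,\nu$ but not on $k$.

Table 1 compares the thresholds with (1.3).

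*Table 1. Limits on $\nu$.*

| $\mu$ | $1/2$ | $2/3$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| $\min\{2,2/\mu\}$, from (1.3) | $2$ | $2$ | $2$ | $4/3$ | $1$ |
| $\nu_1$, positive stability | $8/5$ | $3/2$ | $4/3$ | $8/7$ | $1$ |
| $\nu_2$, GMRES | $8/3$ | $9/4$ | $16/9$ | $64/49$ | $1$ |

We write $\langle u,v\rangle=v^*u$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The relation $X\preceq X'$ means that $X,X'$ are Hermitian and $X'-X$ is positive semidefinite. The imaginary unit is $\mathrm i$.

Section 2 reduces the eigenvalue problem by block elimination, and Section 3 contains the lemmas. Eigenvalues are treated in Section 4 and GMRES in Section 5. Section 6 gives two explicit examples, and Section 7 concludes.

## 2. Reduction of the preconditioned matrix

Let $\mathcal E=\operatorname{diag}(A,S,M_S)$, and let $\|\mathbf r\|_{\mathcal E}=\|\mathcal E^{1/2}\mathbf r\|$ be the energy norm. Multiply $K$ and $M$ on both sides by $\mathcal E^{-1/2}$. This preserves the forms (1.1) and (1.2) and the spectrum of $M^{-1}K$, and it turns the energy norm into the Euclidean norm. The multipliers become

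$$
Y=A^{1/2}Y_AA^{1/2},\qquad Z=A^{1/2}Z_AA^{1/2},\qquad W=S^{1/2}W_SS^{1/2}.
$$

We keep the names of the other blocks after scaling and put $P=M_A^{-1}$, $Q=\widehat S^{-1}$. A pair in $\mathcal C(\mu,\nu)$ then satisfies

$$
A=I,\qquad BB^T=I,\qquad D+CC^T=I, \tag{2.1}
$$

$$
0\preceq Y,Z\preceq P\preceq\mu I,\qquad 0\preceq W\preceq Q\preceq\nu I. \tag{2.2}
$$

Whenever $I+\zeta P$ is nonsingular, define

$$
\Gamma_\zeta=I-(I-Y)(I+\zeta P)^{-1}(I-Z),\qquad S_\zeta=B\Gamma_\zeta B^T .
$$

The matrix $\Gamma_0=Y+Z-YZ$ corresponds to $\Gamma$ in [16], but it need not be symmetric here.

**Theorem 2.1.** *Assume $A=I$ and $BB^T=I$. Let $\zeta\ne0$ and $\lambda=-1/\zeta$, and suppose that*

$$
\Pi_1=I+\zeta^{-1}M_A,\qquad \Pi_2=S_\zeta+\zeta^{-1}\widehat S
$$

*are nonsingular. For each $c\in\mathbb C^m$ the equations*

$$
s=S_\zeta y,\qquad r=s-c,\qquad y=Wc-\zeta Qr \tag{2.3}
$$

*have a unique solution. Define the matrix $\Theta_\zeta$ by $\Theta_\zeta c=y-Wr$. Then block Gaussian elimination of $K-\lambda M$ has the pivots $\Pi_1$, $-\Pi_2$ and*

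$$
\Pi_3=D+\zeta^{-1}\widehat M_S+C\Theta_\zeta C^T .
$$

*Proof.* Equations (2.3) reduce to

$$
\zeta Q\,\Pi_2\,y=(W+\zeta Q)c, \tag{2.4}
$$

which gives existence and uniqueness.

For a vector $(x,y,z)$ put $p=x+B^Ty$, $c=C^Tz$, $x'=x+ZB^Ty$ and $y'=y-Wc$. Its image under $K-\lambda M$ has the components

$$
p-\lambda M_Ax',\qquad Bx+c-\lambda BYM_Ax'+\lambda\widehat Sy',\qquad Cy+Dz-\lambda CW\widehat Sy'-\lambda\widehat M_Sz .
$$

The coefficient of $x$ in the first component is $\Pi_1$. That component vanishes exactly when $(I+\zeta P)p=(I-Z)B^Ty$. The second component then equals

$$
B(I-Y)p-y+c+\lambda\widehat Sy'=c-S_\zeta y+\lambda\widehat Sy',
$$

in which $y$ has the coefficient $-\Pi_2$. It vanishes exactly when (2.3) holds, and then $r=\lambda\widehat Sy'$. The third component becomes $Dz-\lambda\widehat M_Sz+C(y-Wr)=\Pi_3z$. ∎

The same proof applies to complex Hermitian data, with conjugate transposes in place of transposes.

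By GMRES we mean the left preconditioned method in the energy norm. Its residuals $\mathbf r_k=M^{-1}(\mathbf b-K\mathbf u_k)$ satisfy

$$
\|\mathbf r_k\|_{\mathcal E}=\min\{\|\varphi(M^{-1}K)\mathbf r_0\|_{\mathcal E}:\ \varphi\text{ a polynomial},\ \deg\varphi\le k,\ \varphi(0)=1\}.
$$

## 3. Lemmas

The inequality in the first lemma is a case of the composition rule for averaged operators of Ogura and Yamada [15]; see also [8] and, for its tightness, [10]. We give a proof because we also need the strict form and identity (3.3).

**Lemma 3.1.** *Let $0<\mu\le2$ and $0\preceq Y,Z\preceq\mu I$. Let $X$ satisfy $\operatorname{Re}\langle(I-X)w,Xw\rangle\ge0$ for all $w$, and put $G=I-(I-Y)X(I-Z)$. Then*

$$
2\operatorname{Re}\langle Gw,w\rangle\ge\nu_1(\mu)\|Gw\|^2 . \tag{3.1}
$$

*The inequality is strict if $I-X$ is nonsingular and $w\ne0$.*

*Proof.* Put

$$
u=Zw,\qquad p=X(w-u),\qquad h=(I-X)(w-u),\qquad v=Yp. \tag{3.2}
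$$

Then $w=u+h+p$ and $Gw=u+h+v$, so

$$
\operatorname{Re}\langle Gw,w\rangle=\langle u,w\rangle+\langle v,p\rangle+\operatorname{Re}\langle h,p\rangle+\operatorname{Re}\langle h+v,h+u\rangle. \tag{3.3}
$$

The first three terms are at least $\|u\|^2/\mu$, $\|v\|^2/\mu$ and $0$, respectively. The last one equals $\frac12(\|Gw\|^2+\|h\|^2-\|u\|^2-\|v\|^2)$. With $\beta=(2-\mu)/\mu\ge0$ we obtain

$$
\begin{aligned}
2\operatorname{Re}\langle Gw,w\rangle&\ge\|Gw\|^2+\|h\|^2+\beta\|u\|^2+\beta\|v\|^2\\
&=\frac{2\beta+2}{\beta+2}\|Gw\|^2+\frac{\|h-\beta u\|^2+\|h-\beta v\|^2+\beta\|u-v\|^2}{\beta+2}.
\end{aligned}
$$

Since $(2\beta+2)/(\beta+2)=\nu_1$, this proves (3.1).

Suppose that equality holds and $I-X$ is nonsingular. Then $h=\beta u=\beta v$, $\mu\langle u,w\rangle=\|u\|^2$ and $\mu\langle v,p\rangle=\|v\|^2$.

If $\beta>0$, then $u=v$ and $0=\langle u,w-p\rangle=(1+\beta)\|u\|^2$. Hence $u=h=0$, and $w=0$ by (3.2). If $\beta=0$, then $\mu=2$ and $h=0$. Hence $w=u$ and $2\|u\|^2=\|u\|^2$, so again $w=0$. ∎

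The assumption on $X$ holds if $0\preceq X\preceq I$. It also holds for $X=(I+\zeta P)^{-1}$ with $\operatorname{Re}\zeta\ge0$, since then $I-X=\zeta PX$. Taking $w=B^Ty$ and using $\|B\|=1$, we get

$$
2\operatorname{Re}\langle S_\zeta y,y\rangle>\nu_1(\mu)\|S_\zeta y\|^2\qquad(\operatorname{Re}\zeta\ge0,\ \zeta\ne0,\ y\ne0). \tag{3.4}
$$

The second threshold needs finer information. For $a\le b$, let $\mathbb D[a,b]$ be the set of real square matrices $T$ with $\|T-\frac{a+b}2I\|\le\frac{b-a}2$. Equivalently,

$$
\langle bw-Tw,\ Tw-aw\rangle\ge0\quad\text{for all real }w. \tag{3.5}
$$

These sets grow with the interval $[a,b]$, and they are preserved by $T\mapsto BTB^T$ when $BB^T=I$. A convex combination of members of two such sets belongs to the set whose endpoints are the same convex combinations.

The planar region that describes a product of two averaged operators is known [10]. The next lemma gives enclosing discs in the form we need.

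**Lemma 3.2.** *Let $0<\rho<1$, and let $Y,Z$ be real with $0\preceq Y,Z\preceq2\rho I$. For every $q>1$,*

$$
\Gamma_0\in\mathbb D[a_q,b_q],\qquad a_q=-\frac{(1-\rho q)^2}{q-1},\qquad b_q=\frac{(1+\rho q)^2}{q+1}.
$$

*Proof.* Put $\alpha=1-\rho$ and $\tau=\alpha^2/(q^2-1)$. Write $I-Z=\alpha I+\rho U$ and $I-Y=\alpha I+\rho V$, where $\|U\|,\|V\|\le1$. Then

$$
N:=\Gamma_0-(1-\alpha^2-\tau)I=(\tau I-\alpha\rho U)-\rho V(\alpha I+\rho U).
$$

For a unit vector $w$, the triangle and Cauchy–Schwarz inequalities give

$$
\|Nw\|^2\le(\tau+\rho^2)\left(\tau^{-1}\|\tau w-\alpha\rho Uw\|^2+\|\alpha w+\rho Uw\|^2\right).
$$

The terms containing $\langle Uw,w\rangle$ cancel. The right side is therefore at most

$$
(\tau+\rho^2)\left(\tau+\alpha^2\rho^2/\tau+\alpha^2+\rho^2\right)=(\tau+\rho^2)^2q^2 .
$$

The resulting endpoints are

$$
1-\alpha^2-\tau\pm(\tau+\rho^2)q=1\pm\rho^2q-\frac{\alpha^2q}{q\pm1},
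$$

and these equal $b_q$ and $a_q$. ∎

**Lemma 3.3.** *Let $0<\mu\le2$ and $\gamma=\gamma(\mu)$. Let $Y,Z,P$ be real with $0\preceq Y,Z,P\preceq\mu I$. For every $\zeta>0$,*

$$
\Gamma_\zeta\in\mathbb D\Big[-\frac{\gamma}{2\zeta},\ \gamma\Big(1+\frac\zeta2\Big)\Big].
$$

*Proof.* If $\mu=2$, then $\gamma=2$ and $\|\Gamma_\zeta-I\|\le1$, which suffices. Let $\mu<2$, and put $\rho=\mu/2$, $\alpha=1-\rho$.

We can write $(I+\zeta P)^{-1}=(I+2\rho\zeta X)/(1+2\rho\zeta)$ with $0\preceq X\preceq I$. Hence

$$
\Gamma_\zeta=\frac{\Gamma_0+2\rho\zeta G}{1+2\rho\zeta},\qquad G=I-(I-Y)X(I-Z).
$$

Lemma 3.1 says that $G\in\mathbb D[0,1+\rho]$. By Lemma 3.2 and the rule for convex combinations, it is enough to find $q>1$ with

$$
a_q\ge-\frac\gamma{2\zeta},\qquad b_q\le\gamma+\delta\zeta+\gamma\rho\zeta^2,\qquad\text{where }\delta=\gamma\left(2\rho+\tfrac12\right)-2\rho(1+\rho). \tag{3.6}
$$

**Case I:** $\rho\le1/3$. Here $\gamma=4\alpha\rho$ and $\delta=4\rho^2(1-2\rho)\ge0$. Also $2\rho^2\le\rho\le\alpha^2$. Take

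$$
\eta=\min\{\zeta,1\},\qquad q=\rho^{-1}-2+2\eta .
$$

Then $1-\rho q=2\rho(1-\eta)$ and $q-1=(1-3\rho+2\rho\eta)/\rho\ge\alpha\eta/\rho$. If $\eta=1$, then $a_q=0$. Otherwise

$$
a_q\ge-\frac{4\rho^3}{\alpha\zeta}\ge-\frac{2\alpha\rho}\zeta=-\frac\gamma{2\zeta}.
$$

Moreover,

$$
b_q=\frac{4\rho(\alpha+\rho\eta)^2}{\alpha+2\rho\eta}=\gamma+\frac{4\rho^3\eta^2}{\alpha+2\rho\eta}\le\gamma+\frac{4\rho^3\zeta^2}\alpha\le\gamma+\gamma\rho\zeta^2 .
$$

**Case II:** $1/3<\rho<1$. Here $\gamma=(1+\rho)^2/2$ and

$$
\delta=(1+\rho)\left(\rho^2-\tfrac34\rho+\tfrac14\right)\ge\tfrac43\cdot\tfrac7{64}=\tfrac7{48}.
$$

Take $q=1+\eta$ with $\eta=\min\{\alpha/\rho,\ 2\alpha^2\zeta/\gamma\}$, so that $a_q=-(\alpha-\rho\eta)^2/\eta$. If $\eta=\alpha/\rho$, then $a_q=0$. Otherwise $a_q\ge-\alpha^2/\eta=-\gamma/(2\zeta)$.

The identity

$$
(2+\eta)(\gamma+\rho^2\eta)-(1+\rho+\rho\eta)^2=\tfrac12\alpha^2\eta
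$$

shows that $b_q\le\gamma+\rho^2\eta$. Since $\alpha\rho\le1/4$ and $1+\rho\ge4/3$,

$$
\rho^2\eta\le\frac{4\alpha^2\rho^2}{(1+\rho)^2}\,\zeta\le\tfrac9{64}\zeta\le\delta\zeta .
$$

Thus (3.6) can be met in both cases. ∎

The next lemma transfers information from $S_\zeta$ to $\Theta_\zeta$.

**Lemma 3.4.** *In the setting of Theorem 2.1, let $0\preceq W\preceq Q\preceq\nu I$, and let $c,y,s,r$ satisfy (2.3).*

*(i) If $\operatorname{Re}\zeta\ge0$, then*

$$
\begin{aligned}
\operatorname{Re}\langle\Theta_\zeta c,c\rangle&=\operatorname{Re}\langle s,y\rangle-2\operatorname{Re}\langle Wr,c\rangle+(\operatorname{Re}\zeta)\langle Qr,r\rangle\\
&\ge\operatorname{Re}\langle s,y\rangle-\tfrac\nu2\|s\|^2 .
\end{aligned} \tag{3.7}
$$

*(ii) If $\zeta>0$ and all data are real, then*

$$
\nu(1+\zeta)^2\langle\Theta_\zeta c,c\rangle\ge\langle(2+\zeta)y-\nu s,\ y+\zeta\nu s\rangle . \tag{3.8}
$$

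*Proof.* (i) By (2.3), $\langle y,c\rangle=\langle y,s\rangle-\langle Wc,r\rangle+\zeta\langle Qr,r\rangle$. This gives the identity. The inequality follows from

$$
4\operatorname{Re}\langle Wr,c\rangle\le\langle W(r+c),r+c\rangle\le\nu\|s\|^2 .
$$

(ii) Substituting $y=Wc-\zeta Qr$ and $s=r+c$ gives

$$
\begin{aligned}
\langle\Theta_\zeta c,c\rangle&=\langle Wc,c\rangle-\langle Wc,r\rangle-\zeta\langle Qr,c\rangle,\\
\langle Q^{-1}y,y\rangle&=\langle WQ^{-1}Wc,c\rangle-2\zeta\langle Wc,r\rangle+\zeta^2\langle Qr,r\rangle,\\
\langle s,y\rangle&=\langle Wc,c\rangle+\langle Wc,r\rangle-\zeta\langle Qr,c\rangle-\zeta\langle Qr,r\rangle,\\
\langle Qs,s\rangle&=\langle Qc,c\rangle+2\langle Qr,c\rangle+\langle Qr,r\rangle .
\end{aligned}
$$

Comparing coefficients, we obtain

$$
\begin{aligned}
(1+\zeta)^2\langle\Theta_\zeta c,c\rangle={}&(2+\zeta)\langle Q^{-1}y,y\rangle+(\zeta^2+2\zeta-1)\langle s,y\rangle-\zeta\langle Qs,s\rangle\\
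&+(2+\zeta)\langle(W-WQ^{-1}W)c,c\rangle+\zeta\langle(Q-W)c,c\rangle .
\end{aligned}
$$

Both terms in the second line are nonnegative because $0\preceq W\preceq Q$. Using $Q\preceq\nu I$ in the first line gives (3.8). ∎

The last lemma supplies the examples for the second threshold. Its part (ii) uses two standard facts. A spectrum that surrounds the origin obstructs polynomial iterations [13], and stagnation is an orthogonality condition on the initial residual [19].

**Lemma 3.5.** *Let $P,Y,Z$ be real symmetric matrices of order 2, with $P$ SPD. Let $B$ be a real unit row vector, and let $\nu>0$ satisfy*

$$
\nu g>2,\qquad g:=B(Y+Z-YZ)B^T. \tag{3.9}
$$

*For $\omega\ge1$, define a pair $(K,M_\omega)$ of order 4 by these data and*

$$
A=I_2,\quad C=1,\quad D=0,\quad M_A=P^{-1},\quad W=Q=\nu,\quad \widehat M_S=\nu/\omega .
$$

*Then there is $\omega_0>1$ with the following properties.*

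*(i) $M_{\omega_0}^{-1}K$ has a negative eigenvalue.*

*(ii) For every $k\ge1$, some blockwise direct sum of $2(k+1)$ pairs $(K,M_\omega)$ with $\omega\in[1,\omega_0]$ admits a real $\mathbf r_0\neq0$ for which GMRES gives $\mathbf r_k=\mathbf r_0$.*

*Proof.* (i) Put $\sigma(\lambda)=S_{-1/\lambda}$. This scalar rational function tends to $g$ as $\lambda\to\infty$. Solving (2.3) gives

$$
\Theta_\zeta=\frac{\nu(2+\zeta-\nu\sigma)}{1+\zeta\nu\sigma}.
$$

Theorem 2.1 then yields the identity of rational functions

$$
\det(K-\lambda M_\omega)=-\frac{\det(I-\lambda P^{-1})}\omega\Big[(\lambda-1)^2+(\omega-1)\big(1-2\lambda+\nu\lambda\sigma(\lambda)\big)\Big]. \tag{3.10}
$$

By (3.9), $1+2t-\nu t\sigma(-t)<0$ for large $t>0$. Fix such a $t$. The bracket then vanishes at $\lambda=-t$ for some $\omega_0>1$.

(ii) Let $T_\omega=M_\omega^{-1}K$. These matrices are real and nonsingular. By (3.10), the eigenvalues of $T_1$ are $1$ and those of $P$, so they are positive.

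The eigenvalues of a matrix that depends continuously on a real parameter can be labelled continuously [11, Chapter II, §5.2]. Hence there is a path of eigenvalues $\lambda(\omega)$, $1\le\omega\le\omega_0$, from a positive number to $-t$. The path $\operatorname{Re}\lambda(\omega)+\mathrm i|\operatorname{Im}\lambda(\omega)|$ and its mirror image form a closed curve $\Sigma$ that winds once around the origin. Every point of $\Sigma$ is an eigenvalue of some $T_\omega$. The component of $\mathbb C\setminus\Sigma$ containing $0$ is bounded.

We claim that the origin of $\mathbb R^k$ lies in the convex hull of

$$
\{(\operatorname{Re}\lambda,\operatorname{Re}\lambda^2,\dots,\operatorname{Re}\lambda^k):\lambda\in\Sigma\}.
$$

Otherwise, a separating hyperplane gives a polynomial $\psi$ with $\psi(0)=0$ and $\operatorname{Re}\psi>0$ on $\Sigma$. This contradicts the minimum principle on the bounded component.

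By Carathéodory's theorem, there are $\lambda_0,\dots,\lambda_k\in\Sigma$ and weights $\alpha_j\ge0$ with sum one such that

$$
\sum_{j=0}^k\alpha_j\operatorname{Re}\lambda_j^d=0,\qquad d=1,\dots,k.
$$

Choose $\omega_j$ and unit vectors $w_j\in\mathbb C^4$ with $T_{\omega_j}w_j=\lambda_jw_j$. Take two copies of each pair $(K,M_{\omega_j})$, and set

$$
T=\bigoplus_j(T_{\omega_j}\oplus T_{\omega_j}),\qquad \mathbf r_0=\bigoplus_j\sqrt{\alpha_j}\,(\operatorname{Re}w_j\oplus\operatorname{Im}w_j).
$$

After the unknowns are grouped by block, the direct sum has the forms (1.1) and (1.2), with $\mathcal E=I$. We have $\|\mathbf r_0\|=1$ and

$$
\langle T^d\mathbf r_0,\mathbf r_0\rangle=\sum_j\alpha_j\operatorname{Re}\lambda_j^d=0,\qquad d=1,\dots,k.
$$

Thus $\mathbf r_0$ is orthogonal to $T\mathbf r_0,\dots,T^k\mathbf r_0$, and so $\mathbf r_k=\mathbf r_0$. ∎

## 4. Eigenvalue analysis

This section determines when the spectrum of $M^{-1}K$ can enter the left half-plane and when it can reach the negative real axis.

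**Theorem 4.1.** *Let $\mu,\nu>0$.*

*(i) If $\mu\le2$ and $\nu\le\nu_1(\mu)$, then $M^{-1}K$ is positive stable for every $(K,M)\in\mathcal C(\mu,\nu)$.*

*(ii) Otherwise, $\mathcal C(\mu,\nu)$ contains a pair of order at most 10 for which $M^{-1}K$ has an eigenvalue with negative real part.*

*Proof.* (i) Assume (2.1) and (2.2). Zero is not an eigenvalue, so consider $\lambda=-1/\zeta$ with $\operatorname{Re}\zeta\ge0$. The Hermitian part of $\Pi_1$ is positive definite, and by (3.4) so is that of $\Pi_2$.

The matrix $W+\zeta Q$ is nonsingular, so $c\ne0$ implies $y\ne0$ by (2.4). Then (3.4) and (3.7) give $\operatorname{Re}\langle\Theta_\zeta c,c\rangle>0$ for all $c\ne0$. Since $D+CC^T=I$, the Hermitian part of $\Pi_3$ is positive definite too. Hence $K-\lambda M$ is nonsingular.

(ii) **Case I:** $\mu\le2$ and $\nu>\nu_1(\mu)$. We first construct a complex Hermitian example with $A=B=I_2$ and $\zeta=\mathrm i$, so that $\lambda=\mathrm i$. We give $y$ one very large component. This lets us approach equality in (3.1) and (3.7) at the same time, while respecting (2.2).

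Choose $0<\mu_0<\mu$ and $0<\nu_0<\nu$ such that $\nu_0s_0>4$, where $s_0=2+\mu_0$. Put

$$
\xi=\frac{2-\mu_0}{\mathrm i\mu},\qquad a_1=-1-\xi,\qquad a_2=1-\xi,\qquad a_3=\frac{(\nu_0-\mathrm i\nu)s_0}2-2-\xi .
$$

For $\theta>0$ let $f_j=(\theta\bar a_j,\,1)^T$, and define

$$
P=\operatorname{diag}(\theta^{3/2},\mu),\quad Z=\mu_0f_1f_1^*,\quad Y=\mu_0f_2f_2^*,\quad Q=\nu I,\quad W=\nu_0f_3f_3^* .
$$

As $\theta\to0$, we have $\mu_0f_j^*P^{-1}f_j\to\mu_0/\mu<1$ and $\nu_0\|f_3\|^2\to\nu_0<\nu$. Thus (2.2) holds for small $\theta$, and $\Pi_2$ is nonsingular by (3.4).

Take $y=(\theta^{-1},\,2+\xi)^T$. Form $u,p,h,v$ from (3.2) with $w=y$ and $X=(I+\mathrm iP)^{-1}$, so that $h=\mathrm iPp$. Since $f_1^*y=1$, we have $u=\mu_0f_1$. The components of $p$ satisfy $\theta p_1\to1$ and $p_2=\xi$, whence $f_2^*p\to1$. With $e_2=(0,1)^T$,

$$
u\to\mu_0e_2,\qquad v\to\mu_0e_2,\qquad h\to(2-\mu_0)e_2,\qquad s:=S_{\mathrm i}y\to s_0e_2 .
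$$

Because $\operatorname{Re}\langle h,p\rangle=0$, identity (3.3) gives

$$
\operatorname{Re}\langle s,y\rangle\to\mu_0+\mu_0+4=2s_0 .
$$

Define $r=(W+\mathrm i\nu I)^{-1}(Ws-y)$ and $c=s-r$. Then (2.3) holds, and

$$
f_3^*r=\frac{\nu_0\|f_3\|^2f_3^*s-f_3^*y}{\nu_0\|f_3\|^2+\mathrm i\nu}\to\frac{\nu_0s_0-(\nu_0-\mathrm i\nu)s_0/2}{\nu_0+\mathrm i\nu}=\frac{s_0}2,\qquad f_3^*c\to\frac{s_0}2 .
$$

By the identity in (3.7),

$$
\operatorname{Re}\langle\Theta_{\mathrm i}c,c\rangle\to2s_0-\tfrac12\nu_0s_0^2<0 .
$$

The vectors $Wr$, $Wc$ and $s$ remain bounded. So (2.3) gives $c=-\mathrm iy/\nu+O(1)$, and

$$
\langle\Theta_{\mathrm i}c,c\rangle=c^*(y-Wr)=\mathrm i\nu^{-1}\theta^{-2}+O(\theta^{-1}).
$$

Fix $\theta$ small, keep $c$ fixed, and put $\phi(\lambda)=c^*\Theta_{-1/\lambda}c$. This function is continuous near $\mathrm i$, with $\operatorname{Re}\phi(\mathrm i)<0<\operatorname{Im}\phi(\mathrm i)$. For $\lambda=\mathrm i-\varepsilon$ with small $\varepsilon>0$, the numbers

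$$
\widehat M_S=\operatorname{Im}\phi(\lambda),\qquad D=-\operatorname{Re}\phi(\lambda)-\varepsilon\widehat M_S
$$

are therefore positive. With $C=c^*$ we get $\Pi_3=D-\lambda\widehat M_S+\phi(\lambda)=0$. So $\mathrm i-\varepsilon$ is an eigenvalue.

Finally, replace every complex block $H$ by

$$
\begin{pmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{pmatrix},
$$

with real and imaginary parts taken entrywise. This map respects products, adjoints and $\preceq$, and it retains every eigenvalue. It gives a real pair of order 10 in $\mathcal C(\mu,\nu)$.

**Case II:** $\mu>2$. Take the scalars $A=B=C=1$, $D=W=0$, $Y=Z=P=\mu$, $Q=\nu$ and $\widehat M_S=\nu/\omega$. Put $g=\mu(2-\mu)<0$. Theorem 2.1 gives the characteristic polynomial

$$
\lambda^3-(\mu+\nu g)\lambda^2+(\omega+\mu\nu)\lambda-\omega\mu .
$$

Its roots satisfy

$$
(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3)=(\mu+\nu g)(\omega+\mu\nu)-\omega\mu,
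$$

which is negative for large $\omega$. This is impossible for a real cubic whose roots all lie in the closed right half-plane. ∎

**Theorem 4.2.** *Let $0<\mu\le2$ and $\nu>0$. The class $\mathcal C(\mu,\nu)$ contains a pair for which $M^{-1}K$ has a negative real eigenvalue if and only if $\nu>\nu_2(\mu)$.*

*Proof.* Let $\nu\le\nu_2$. The classes increase with $\nu$, so we may take $\nu=\nu_2=2/\gamma$. Assume (2.1) and (2.2), and let $t>0$ and $\zeta=1/t$. Lemma 3.3 gives

$$
S_\zeta\in\mathbb D\left[-\frac1{\nu\zeta},\ \frac{2+\zeta}\nu\right].
$$

By (3.5), the right side of (3.8) is nonnegative. Thus $\Theta_\zeta$ has positive semidefinite symmetric part. Together with (3.4), this yields

$$
\Pi_1\succeq tM_A,\qquad \tfrac12(\Pi_2+\Pi_2^T)\succeq t\widehat S,\qquad \tfrac12(\Pi_3+\Pi_3^T)\succeq t\widehat M_S . \tag{4.1}
$$

So $K+tM$ is nonsingular.

For the converse, let $a=\min\{1,(2+\mu)/(4\mu)\}$ and $f_\pm=(\sqrt a,\pm\sqrt{1-a})^T$. Take

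$$
B=(1,0),\qquad P=\mu I,\qquad Y=\mu f_-f_-^T,\qquad Z=\mu f_+f_+^T . \tag{4.2}
$$

Then $0\preceq Y,Z\preceq P$, and the number $g$ in (3.9) is

$$
g=2\mu a-\mu^2a(2a-1)=\gamma(\mu).
$$

If $\nu>\nu_2$, then $\nu g>2$, and Lemma 3.5(i) applies. ∎

For $\mu\ge2/3$, the configuration (4.2) is the classical extremal one for symmetrized products of two Hermitian matrices [17].

We next show that the losses relative to (1.3) require multipliers that are unequal and fail to commute, either with each other or with the diagonal block.

**Proposition 4.3.** *Let $(K,M)\in\mathcal C(\mu,\nu)$ with $\mu\le2$, $\nu\le2$ and $\mu\nu\le2$. Suppose that $Y_A=Z_A$, or that $Y_AA$, $Z_AA$ and $M_A^{-1}A$ commute pairwise. Then every eigenvalue of $M^{-1}K$ has nonnegative real part.*

*Proof.* Let $\operatorname{Re}\zeta>0$ and $b=\max\{1,\mu\}$. We have $(I+\zeta P)^{-1}=\frac12(I+N)$, where $N=(I-\zeta P)(I+\zeta P)^{-1}$ is a contraction. We claim that $\|2\Gamma_\zeta-bI\|\le b$.

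If $Y=Z$, put $E=I-Y$. Then

$$
2\Gamma_\zeta-I=(I-E^2)-ENE=J^T\begin{pmatrix}I&0\\0&-N\end{pmatrix}J,\qquad J=\begin{pmatrix}(I-E^2)^{1/2}\\E\end{pmatrix}.
$$

Since $J^TJ=I$, this matrix is a contraction, and the claim follows.

In the commuting case, $\Gamma_\zeta$ is normal. Its eigenvalues have the form $1-e(1+\eta)/2$ with $1-b\le e\le1$ and $|\eta|\le1$. Each lies in the disc whose diameter joins $1-e$ and $1$. Both points are in $[0,b]$, which proves the claim.

The claim gives $\operatorname{Re}\langle s,y\rangle\ge\|s\|^2/b\ge\frac\nu2\|s\|^2$ for $s=S_\zeta y$. By (3.7) and $\operatorname{Re}\zeta^{-1}>0$, the matrices $\Pi_1,\Pi_2,\Pi_3$ all have positive definite Hermitian parts. ∎

**Remark 4.4.** The proof of Theorem 4.1(i) uses only $0\preceq Y_A,Z_A\preceq\mu A^{-1}$ and $0\preceq W_S\preceq\nu_1(\mu)S^{-1}$. The three diagonal blocks may then be arbitrary SPD matrices. In particular, no condition on $\widehat S$ is needed when $W_S=0$.

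**Remark 4.5.** For the pairs in Theorem 4.1(ii), the field of values meets the left half-plane in every inner product. No refinement of a Bendixson-type estimate can therefore give a half-plane bound on the whole class beyond $\nu_1$.

## 5. Convergence analysis of preconditioned GMRES

For $\kappa\ge1$, let $\mathcal C_\kappa(\mu,\nu)$ consist of the pairs in $\mathcal C(\mu,\nu)$ with

$$
M_A\preceq\kappa A,\qquad \widehat S\preceq\kappa S,\qquad \kappa^{-1}M_S\preceq\widehat M_S\preceq\kappa M_S .
$$

Thus each diagonal block is spectrally equivalent to its exact counterpart.

**Theorem 5.1.** *Let $0<\mu\le2$ and $\nu>0$.*

*(i) Suppose $\nu\le\nu_2(\mu)$. For every $\kappa\ge1$ there is an integer $k_0=k_0(\mu,\nu,\kappa)$ such that*

$$
\|\mathbf r_k\|_{\mathcal E}\le2^{-\lfloor k/k_0\rfloor}\|\mathbf r_0\|_{\mathcal E}
$$

*for all $k$, all pairs in $\mathcal C_\kappa(\mu,\nu)$ and all initial residuals.*

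*(ii) Suppose $\nu>\nu_2(\mu)$. There is $\kappa=\kappa(\mu,\nu)$ such that, for every $k\ge1$, some pair in $\mathcal C_\kappa(\mu,\nu)$ of order $8(k+1)$ and some real right-hand side give $\mathbf r_k=\mathbf r_0\ne0$. The pair can be chosen with $\mathcal E=I$, $D=0$, $W_S=\widehat S^{-1}$ and $Y_A,Z_A\succeq\kappa^{-1}A^{-1}$.*

*Proof.* (i) Assume (2.1) and (2.2), and put $T=M^{-1}K$. All constants below depend only on $\mu,\nu,\kappa$.

The three factors in (1.2) and their inverses are uniformly bounded. The same holds for $K$, which is (1.2) with all multipliers and all three approximations equal to $I$. Hence $\|T\|,\|T^{-1}\|\le R$ for a constant $R\ge1$.

For $0\le t\le1/(2R)$ and for $t\ge2R$, a Neumann series gives $\|(T+tI)^{-1}\|\le2R$. For the remaining $t>0$, (4.1) gives

$$
\|\Pi_j^{-1}\|\le2R\max\{\mu,\nu,\kappa\},\qquad j=1,2,3.
$$

Each block of $(K+tM)^{-1}$ is a fixed polynomial in these inverse pivots and the blocks of $K+tM$. Since $(T+tI)^{-1}=(K+tM)^{-1}M$, there is a constant $R_1\ge2R$ with

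$$
\|(T+tI)^{-1}\|\le R_1\qquad\text{for all }t\ge0 .
$$

We finish with the usual contour estimate [18]. Let

$$
\Omega=\{\lambda:\ |\lambda|\le2R,\ \operatorname{dist}(\lambda,(-\infty,0])\ge1/(2R_1)\}.
$$

By a Neumann series, the spectrum of $T$ lies in the interior of $\Omega$, and $\|(\lambda I-T)^{-1}\|\le2R_1$ on $\partial\Omega$. The compact set $\Omega$ does not contain $0$ and has connected complement. By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials $\psi$ on $\Omega$. So $\varphi(\lambda)=1-\lambda\psi(\lambda)$ can be chosen to satisfy

$$
\|\varphi(T)\|\le\frac{\operatorname{length}(\partial\Omega)}{2\pi}\cdot2R_1\max_\Omega|\varphi|\le\frac12 .
$$

The polynomial $\varphi$ depends only on $R$ and $R_1$. Put $k_0=\deg\varphi$ and use $\varphi^{\lfloor k/k_0\rfloor}$ as a residual polynomial.

(ii) Start from (4.2). Replace $Y$ and $Z$ by $(1-\varepsilon)Y+\varepsilon\mu I$ and $(1-\varepsilon)Z+\varepsilon\mu I$. For a fixed small $\varepsilon>0$, condition (3.9) still holds, and $\varepsilon\mu I\preceq Y,Z\preceq P$.

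The direct sums in Lemma 3.5(ii) then have all the stated properties, with

$$
\kappa=\max\{1/(\varepsilon\mu),\ 1/\nu,\ \nu,\ \omega_0/\nu\}.
$$

This constant does not depend on $k$. Take $\mathbf u_0=0$ and $\mathbf b=M\mathbf r_0$. ∎

**Remark 5.2.** In part (i), GMRES restarted every $k_0$ steps also halves the residual in each cycle. For unrestarted GMRES in the Euclidean norm, the bound acquires the factor $\operatorname{cond}(\mathcal E)^{1/2}$. Part (ii) holds in the Euclidean norm as stated, since $\mathcal E=I$.

**Remark 5.3.** For $\mu<2\sqrt2-2$ we have $\nu_2>2$, so part (i) applies beyond (1.3). For $2\sqrt2-2<\mu<2$ we have $\nu_2<\min\{2,2/\mu\}$, so stagnation occurs under (1.3).

## 6. Examples

Both examples use the pairs of Lemma 3.5. They satisfy (1.3) with $\bar\mu=1$, and they keep $W_S=\widehat S^{-1}$ as in [16]. All calculations are exact.

**Example 6.1. An exact leading block.** Take $M_A=A=I_2$, $B=(1,0)$, $\nu=19/10$ and

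$$
Y_A=\frac14\begin{pmatrix}3&-\sqrt3\\-\sqrt3&1\end{pmatrix},\qquad Z_A=\frac14\begin{pmatrix}3&\sqrt3\\\sqrt3&1\end{pmatrix}.
$$

Then $g=9/8$ and $\sigma(\lambda)=(g\lambda-1)/(\lambda-1)$. By (3.10), the eigenvalues of $M_\omega^{-1}K$ are $1$ and the roots of

$$
(\lambda-1)^3+(\omega-1)\left(\tfrac{11}{80}\lambda^2+\tfrac{11}{10}\lambda-1\right).
$$

At $\lambda=-20$ this polynomial equals $-9261+32(\omega-1)$. So $-20$ is an eigenvalue for $\omega_0=9293/32$. Since $\omega_0/\nu<153$, Lemma 3.5(ii) gives arbitrarily long stagnation in $\mathcal C_{153}(1,19/10)$.

If either one of the two matrices is used in both triangular factors, Proposition 4.3 keeps the spectrum in the closed right half-plane for every $\omega$.

**Example 6.2. Changing a single multiplier.** Two of the best performers in the experiments of [16] are called $M_{f_4}$ and $M_{f_5}$ there. Both have $Y_A=M_A^{-1}$ and $W_S=\widehat S^{-1}$. The first has $Z_A=0$ and the second has $Z_A=M_A^{-1}$. Take

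$$
e=\left(\tfrac{\sqrt7}6,-\tfrac{\sqrt2}3\right)^T,\qquad Y_A=M_A^{-1}=I-ee^T,\qquad Z_A=\operatorname{diag}\left(\tfrac34,0\right),\qquad B=\left(\tfrac{\sqrt7}3,\tfrac{\sqrt2}3\right).
$$

The eigenvalues of $M_A^{-1}A$ are $1$ and $7/12$. Since $e^T(I-Z_A)^{-1}e=1$, we have $ee^T\preceq I-Z_A$, and hence $0\preceq Z_A\preceq M_A^{-1}$. Furthermore,

$$
g=1-(Be)\,e^T(I-Z_A)B^T=1-\tfrac16\cdot\left(-\tfrac18\right)=\tfrac{49}{48}.
$$

For $96/49<\nu<2$, Lemma 3.5 gives a negative eigenvalue and arbitrarily long stagnation. Thus a preconditioner can fail while lying between $M_{f_4}$ and $M_{f_5}$. In contrast, every scalar interpolation $Z_A=\theta M_A^{-1}$ with $0\le\theta\le1$ is covered by Proposition 4.3.

## 7. Conclusions

We have determined how far the half-plane result for the eight preconditioners of [16] extends to the cube (1.4). Positive stability holds on the whole class exactly when $\mu\le2$ and $\nu\le4/(2+\mu)$. For $\mu\le2$ and spectrally equivalent diagonal blocks, size-independent GMRES convergence in the energy norm persists up to $\nu_2(\mu)$ and no further. For $2/3\le\mu\le2$, the second threshold is the square of the first.

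As in [16], the thresholds place no restriction on the scaling of $\widehat M_S$, and the examples use this freedom. We have not determined the GMRES threshold for $\mu>2$, or the thresholds for a prescribed value of $\kappa$, which may be larger.
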